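# A SHORT CONVERGENCE PROOF FOR A HYBRID IMPLICIT EXTRAGRADIENT METHOD IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a corrected form of Fong's strong convergence theorem for a hybrid implicit extragradient method. The proof consists of one inequality and one weak limit argument. It needs no prior bound on the iterates, no asymptotic regularity and no lemma on real sequences. A correction is necessary: the published hypotheses allow the relaxation parameters of the nonexpansive mappings to tend to 0 or 1, and the conclusion can then fail. We show that the published statement holds if the limits of these parameters are all positive and at most one of them equals 1. For every other choice of limits we give a counterexample.

**Keywords:** asymptotically nonexpansive mapping; common fixed point; strong convergence; variational inequality; viscosity method.

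**2010 AMS Subject Classification:** 47H09, 47H10, 47J25.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $P_C$ be the metric projection onto $C$. We write $\mathrm{Fix}(S)$ for the set of fixed points of a mapping $S$. A mapping $T:C\to C$ is *asymptotically nonexpansive* with sequence $\{\theta_n\}$ if $0\le\theta_n\to0$ and
$$\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|\qquad\forall x,y\in C,\ n\ge1.$$
Nonexpansive mappings correspond to $\theta_n\equiv0$. For $\eta,\alpha>0$, a mapping $B:C\to H$ is *$\eta$-strongly monotone* if $\langle Bx-By,x-y\rangle\ge\eta\|x-y\|^2$ on $C$. It is *$\alpha$-inverse-strongly monotone* if $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$ on $C$.

Given $B_1,B_2:C\to H$ and $\mu_1,\mu_2>0$, Ceng, Wang and Yao [7] studied the problem of finding $(p,q)\in C\times C$ with
$$\begin{cases}\langle\mu_1B_1q+p-q,\,x-p\rangle\ge0,&\forall x\in C,\\ \langle\mu_2B_2p+q-p,\,x-q\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.1}$$
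The first components of its solutions are the fixed points of
$$G:=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2).$$

Cai, Shehu and Iyiola [5] used an implicit viscosity rule to solve (1.1) together with the fixed point problem of an asymptotically nonexpansive mapping $T$. Bnouhachem, Ansari and Yao [4] treated nonexpansive mappings $T_1,\dots,T_N$ through products of the relaxations $T_i^n:=(1-\delta_n^i)I+\delta_n^iT_i$. Fong [8] combined the two methods into
$$\begin{cases}z_n=G(s_nx_n+(1-s_n)z_n),\\ y_n=\beta_nx_n+(1-\beta_n)T_N^nT_{N-1}^n\cdots T_1^nz_n,\\ x_{n+1}=P_C[\alpha_n\nu f(x_n)+\gamma_nx_n+((1-\gamma_n)I-\alpha_n\rho F)T^ny_n],\end{cases}\tag{1.2}$$
where $f$ is Lipschitzian, $F$ is Lipschitzian and strongly monotone, and $T^n$ is the $n$th power of $T$. Under conditions recalled in Section 3, [8, Theorem 3.1] asserts that $\{x_n\}$ converges in norm to the common fixed point of $G,T,T_1,\dots,T_N$ selected by the variational inequality for $\rho F-\nu f$. Its six-step proof passes through boundedness, the relation $x_{n+1}-x_n\to0$, separate estimates for $B_1$ and $B_2$, and a scalar recursion lemma of the type in [15].

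A shorter route is known for methods of this kind. Maingé [12] showed that the weak limit argument is needed only along indices where the distance to the solution fails to decrease. Saejung and Yotkaew [14] put this idea into a convenient lemma on real sequences. General convergence theorems for sequences of quasi-nonexpansive mappings can be found in [1, 6, 11]. On this route one still bounds the iterates first, and then applies a subsequence lemma or a theorem that contains one.

The aim of this note is to remove these stages as well, while keeping Maingé's idea. We evaluate $\rho F-\nu f$ at the new iterate and retain the quadratic term supplied by strong monotonicity. This gives a single inequality, (3.4) below, whose error term can be negative only when the new iterate lies in a fixed ball. Weak compactness is therefore available exactly where it is needed, and convergence follows directly.

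The statement in [8] is false as printed, because nothing in it keeps $\delta_n^i$ away from 0 and 1. Theorem 3.1 proves its conclusion under the additional condition $\alpha_n=o(\delta_n^i(1-\delta_n^i))$ for each $i$, with several other hypotheses removed. Theorem 3.2 determines exactly which limits of the $\delta_n^i$ guarantee the printed statement.

## 2. Preliminaries

We use Banach's contraction principle, the weak sequential compactness of bounded sets, and the elementary relations
$$\|(1-\lambda)x+\lambda y\|^2=(1-\lambda)\|x\|^2+\lambda\|y\|^2-\lambda(1-\lambda)\|x-y\|^2,\tag{2.1}$$
$$\langle x-P_Cx,\,q-P_Cx\rangle\le0,\tag{2.2}$$
valid for $x,y\in H$, $\lambda\in[0,1]$ and $q\in C$. The next two lemmas are classical; see [9, 10] for the first and [3] for the second. We prove them so that the argument is complete.

**Lemma 2.1.** *Let $S:C\to C$ be asymptotically nonexpansive. Then $\mathrm{Fix}(S)$ is closed and convex. If $w_k\in C$, $w_k\rightharpoonup w$ and $w_k-Sw_k\to0$, then $w\in\mathrm{Fix}(S)$.*

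*Proof.* Since $S$ is Lipschitzian, $\mathrm{Fix}(S)$ is closed, and $S^nw\to w$ implies $Sw=w$. If $w=(1-\lambda)p+\lambda q$ with $p,q\in\mathrm{Fix}(S)$ and $\lambda\in[0,1]$, then (2.1) gives
$$\|S^nw-w\|^2\le[(1+\theta_n)^2-1]\lambda(1-\lambda)\|p-q\|^2\to0.$$
This proves convexity. In the last assertion, $w\in C$ and $w_k-S^nw_k\to0$ for each fixed $n$. With $L=\limsup_k\|w_k-w\|^2$, weak convergence yields
$$L+\|w-S^nw\|^2=\limsup_k\|w_k-S^nw\|^2=\limsup_k\|S^nw_k-S^nw\|^2\le(1+\theta_n)^2L.$$
So again $S^nw\to w$. □

**Lemma 2.2.** *Let $B_1$ and $B_2$ be $\alpha$- and $\beta$-inverse-strongly monotone, respectively, and let $\mu_1\in(0,2\alpha)$, $\mu_2\in(0,2\beta)$. Then, for some $c>0$,*
$$\|Gx-Gy\|^2\le\|x-y\|^2-c\|(x-Gx)-(y-Gy)\|^2\qquad\forall x,y\in C.$$
*In particular, $G$ is nonexpansive.*

*Proof.* Each of the four factors of $G$ satisfies an inequality of this form. For $P_C$ the constant is 1, by (2.2). For $I-\mu_1B_1$ and $I-\mu_2B_2$, expanding the square gives the constants $2\alpha/\mu_1-1$ and $2\beta/\mu_2-1$. Add the four inequalities along the composition and use $\|\sum_{k=1}^4d_k\|^2\le4\sum_{k=1}^4\|d_k\|^2$. □

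## 3. Main Results

The following assumptions are in force in this section.

- $T:C\to C$ is asymptotically nonexpansive with sequence $\{\theta_n\}$, the mappings $T_1,\dots,T_N:C\to C$ ($N\ge1$) are nonexpansive, and $G$ is as in Lemma 2.2.
- $\Omega:=\mathrm{Fix}(G)\cap\mathrm{Fix}(T)\cap\bigcap_{i=1}^N\mathrm{Fix}(T_i)\ne\emptyset$.
- $F:C\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, $f:C\to H$ is $\delta$-Lipschitzian, $\rho>0$ and $\nu\ge0$. (The mapping $f$ is not specified in [8]; this is the property used there.)
- $s_n\in(0,1]$ and $\alpha_n,\beta_n,\gamma_n,\delta_n^i\in(0,1)$.

The first line of (1.2) determines $z_n$ uniquely, as the fixed point of a $(1-s_n)$-contraction of $C$.

**Theorem 3.1.** *Suppose that $\nu\delta<\rho\eta$ and that*

(i) *$\sum_n\alpha_n=\infty$ and $\theta_n/\alpha_n\to0$;*

(ii) *$\beta_n,\gamma_n\in[b,1-b]$ for some $b>0$ and all $n$;*

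(iii) *$\alpha_n/[\delta_n^i(1-\delta_n^i)]\to0$ for $i=1,\dots,N$.*

*Let $\{x_n\}$ be generated by (1.2) from $x_1\in C$. If $T^{n+1}y_n-T^ny_n\to0$, then $\{x_n\}$ converges in norm to the unique $x^*\in\Omega$ such that*
$$\langle(\rho F-\nu f)x^*,\,p-x^*\rangle\ge0\qquad\forall p\in\Omega.\tag{3.1}$$

*Proof.* Put $A=\rho F-\nu f$, $m=(\rho\eta-\nu\delta)/2$ and $\ell=\rho\kappa+\nu\delta$. Then $A$ is $2m$-strongly monotone and $\ell$-Lipschitzian, and $\Omega$ is closed and convex by Lemma 2.1. For small $\lambda>0$ we have $1-4\lambda m+\lambda^2\ell^2<1$, so $P_\Omega(I-\lambda A)$ is a contraction of $\Omega$. Its fixed point is the unique solution $x^*$ of (3.1).

Write $V(x)=\|x-x^*\|^2$, and name the points computed in one iteration:
$$u_n=s_nx_n+(1-s_n)z_n,\qquad z_n^0=z_n,\qquad z_n^i=T_i^nz_n^{i-1},$$
$$t_n=T^ny_n,\qquad v_n=\gamma_nx_n+(1-\gamma_n)t_n.$$
Then $x_{n+1}=P_C(v_n-\alpha_ng_n)$, where $g_n=\rho Ft_n-\nu f(x_n)$. Let $r_n$ be the largest of the numbers
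$$\|z_n^{i-1}-T_iz_n^{i-1}\|\ \ (1\le i\le N),\qquad\|x_n-z_n^N\|,\qquad\|x_n-t_n\|,\qquad\|x_{n+1}-v_n\|.$$
By the triangle inequality, $x_n$ and $t_n$ lie within $2r_n$ of $x_{n+1}$, while $u_n$ and all the $z_n^i$ lie within $(N+3)r_n$ of $x_{n+1}$.

**Step 1. The basic inequality.** Since $z_n=Gu_n$, we have $V(z_n)\le V(u_n)\le s_nV(x_n)+(1-s_n)V(z_n)$. Hence
$$V(z_n)\le V(u_n)\le V(x_n).\tag{3.2}$$
Applying (2.1) to the remaining convex combinations, and (2.2) to the final projection, we get
$$\begin{aligned}
V(z_n^i)&\le V(z_n^{i-1})-\delta_n^i(1-\delta_n^i)\|z_n^{i-1}-T_iz_n^{i-1}\|^2,\\
V(y_n)&\le\beta_nV(x_n)+(1-\beta_n)V(z_n^N)-b^2\|x_n-z_n^N\|^2,\\
V(v_n)&\le\gamma_nV(x_n)+(1-\gamma_n)(1+\theta_n)^2V(y_n)-b^2\|x_n-t_n\|^2,\\
V(x_{n+1})&\le V(v_n)-\|x_{n+1}-v_n\|^2-2\alpha_n\langle g_n,x_{n+1}-x^*\rangle.
\end{aligned}$$
Substitute each inequality into the next, starting from (3.2). Every subtracted square receives a weight of at least $c_n:=b^3\min_i\delta_n^i(1-\delta_n^i)$, so
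$$V(x_{n+1})+c_nr_n^2+2\alpha_n\langle g_n,x_{n+1}-x^*\rangle\le(1+\theta_n)^2V(x_n).\tag{3.3}$$
Now $\|g_n-Ax_{n+1}\|\le2\ell r_n$. Strong monotonicity and the inequality $4\ell r_n\|x_{n+1}-x^*\|\le mV(x_{n+1})+4\ell^2r_n^2/m$ therefore give
$$2\langle g_n,x_{n+1}-x^*\rangle\ge3mV(x_{n+1})+2\langle Ax^*,x_{n+1}-x^*\rangle-4\ell^2r_n^2/m.$$
For large $n$ we have $(1+\theta_n)^2\le1+m\alpha_n$ by (i), and then (3.3) yields
$$(1+\theta_n)^2\,[V(x_n)-V(x_{n+1})]\ge\alpha_n\,[mV(x_{n+1})+E_n],\tag{3.4}$$
where
$$E_n=mV(x_{n+1})+2\langle Ax^*,x_{n+1}-x^*\rangle+K_nr_n^2,\qquad K_n=\frac{c_n}{\alpha_n}-\frac{4\ell^2}{m}.$$
By (iii), $K_n\to\infty$.

**Step 2. We prove that $\liminf_nE_n\ge0$.** Otherwise there are $\sigma>0$ and a subsequence along which $E_n\le-\sigma$ and $K_n>0$. Along this subsequence,
$$m\|x_{n+1}-x^*\|^2+K_nr_n^2\le2\|Ax^*\|\,\|x_{n+1}-x^*\|,$$
so $x_{n+1}$ is bounded and $r_n\to0$. Pass to a further subsequence with $x_{n+1}\rightharpoonup p$. Then $u_n$, $z_n^i$ and $t_n$ also converge weakly to $p$, and the vectors
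$$u_n-Gu_n=u_n-z_n,\qquad z_n^{i-1}-T_iz_n^{i-1},\qquad t_n-Tt_n=T^ny_n-T^{n+1}y_n$$
tend to zero. Lemma 2.1 gives $p\in\Omega$. But $E_n\le-\sigma$ implies $2\langle Ax^*,p-x^*\rangle\le-\sigma$, contrary to (3.1).

**Step 3. We prove that $x_n\to x^*$.** Let $\varepsilon>0$. Choose $n_0$ so that (3.4), $E_n\ge-m\varepsilon/2$ and $(1+\theta_n)^2\le2$ hold for all $n\ge n_0$. For each such $n$,
$$\text{either}\quad V(x_{n+1})<\varepsilon\quad\text{or}\quad V(x_{n+1})\le V(x_n)-m\varepsilon\alpha_n/4.$$
Since $V\ge0$ and $\sum_n\alpha_n=\infty$, the first alternative occurs for some $n\ge n_0$. From then on, both alternatives keep $V$ below $\varepsilon$. □

We now return to the published statement. In addition to the standing assumptions, [8, Theorem 3.1] requires:

(F1) $\rho<2\eta/\kappa^2$ and $\nu\delta<\tau:=1-\sqrt{1-\rho(2\eta-\rho\kappa^2)}$;

(F2) $\alpha_n+\gamma_n\le1$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\theta_n/\alpha_n\to0$;

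(F3) $\inf_ns_n>0$, $\lim_n\beta_n\in(0,1)$ and $0<\liminf_n\gamma_n\le\limsup_n\gamma_n<1$;

(F4) $\{\alpha_n\}$, $\{\beta_n\}$, $\{\gamma_n\}$, $\{s_n\}$ and all $\{\delta_n^i\}$ have bounded variation;

(F5) $\sum_n\|T^{n+1}y_n-T^ny_n\|<\infty$.

By (F4), the limits $\bar\delta^i=\lim_n\delta_n^i\in[0,1]$ exist.

**Theorem 3.2.** (a) *Assume (F1)–(F5). If all the $\bar\delta^i$ are positive and at most one of them equals 1, then the sequence (1.2) converges in norm to the unique solution $x^*\in\Omega$ of (3.1).*

(b) *For every other vector $(\bar\delta^1,\dots,\bar\delta^N)\in[0,1]^N$ and every $H\ne\{0\}$, there are data with these limits which satisfy (F1)–(F5) and for which $\{x_n\}$ is a constant sequence outside $\Omega$.*

*Proof.* (a) We may assume that $C$ is not a singleton. Then $\eta\le\kappa$, so $\tau\le1-|1-\rho\eta|\le\rho\eta$. Thus all hypotheses of Theorem 3.1 hold, except possibly (iii). If every $\bar\delta^i$ lies in $(0,1)$, then (iii) holds too and we are done.

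Suppose that $\bar\delta^j=1$ for one index $j$. Condition (iii) was used only to obtain $c_n/\alpha_n\to\infty$. It therefore suffices to prove (3.3), for large $n$, with a positive constant in place of $c_n$. Since $u_n-z_n=s_n(x_n-z_n)$, Lemma 2.2 improves (3.2) to
$$V(z_n)\le V(x_n)-cs_n^2\|x_n-z_n\|^2.$$
Define $\tilde r_n$ like $r_n$, with $\|x_n-z_n\|$ in place of $\|z_n^{j-1}-T_jz_n^{j-1}\|$. Starting Step 1 from the improved estimate gives (3.3) with $c'\tilde r_n^2$ in place of $c_nr_n^2$, for some constant $c'>0$.

In the closed polygon $x_n,z_n^0,\dots,z_n^N,x_n$, every side other than $[z_n^{j-1},z_n^j]$ has length at most $\tilde r_n$. Hence
$$\delta_n^j\|z_n^{j-1}-T_jz_n^{j-1}\|=\|z_n^j-z_n^{j-1}\|\le(N+1)\tilde r_n.$$
So $r_n\le2(N+1)\tilde r_n$ for large $n$, which gives the required form of (3.3).

(b) Fix $e\ne0$ and take
$$C=H,\quad T=F=I,\quad B_1=B_2=0,\quad f\equiv2e,\quad\rho=\nu=\kappa=\eta=1,\quad\delta=\tfrac12,$$
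$$\theta_n=0,\quad s_n=1,\quad\beta_n=\gamma_n=\tfrac12,\quad\alpha_n=\tfrac1{2n+4},\quad x_1=e.$$
If some $\bar\delta^j=0$, let $T_j=-I$ and $\delta_n^j=1/(n+1)$. Otherwise $\bar\delta^j=\bar\delta^k=1$ for some $j\ne k$, and we let
$$T_j=T_k=-I,\qquad\delta_n^j=\delta_n^k=\tfrac12\Big(1+\sqrt{\tfrac{n-1}{n+1}}\Big).$$
For each remaining index, let $T_i=I$ and let $\{\delta_n^i\}\subset(0,1)$ be monotone with limit $\bar\delta^i$.

Conditions (F1)–(F5) hold, $\Omega=\{0\}$, $G=I$ and $T_N^n\cdots T_1^n=\frac{n-1}{n+1}I$. If $x_n=e$, then $y_n=\frac n{n+1}e$ and
$$x_{n+1}=\Big(\frac2{2n+4}+\frac12+\frac n{2n+4}\Big)e=e.$$
Thus $x_n=e\notin\Omega$ for all $n$. □

**Remark 3.1.** The gap in [8] is in Step 5 of its proof. Demiclosedness is applied there to a mapping $W$ built from $T_N^n\cdots T_1^n$, although this mapping depends on $n$. In the first example above with $N=1$, the ratio in (iii) tends to $1/2$. So (iii) cannot be weakened to boundedness of that ratio.

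**Remark 3.2.** Compared with [8], Theorem 3.1 drops all of (F4), the lower bound on $s_n$, the convergence of $\beta_n$ and the restriction $\alpha_n+\gamma_n\le1$. It replaces (F5) by convergence to zero and (F1) by $\nu\delta<\rho\eta$. Its proof uses no property of $G$ beyond nonexpansiveness, so the estimates for $B_1$ and $B_2$ in Step 3 of [8] are not needed.

**Remark 3.3.** Several ingredients have precedents. The counterpart of $\nu\delta<\rho\eta$ for one nonexpansive mapping appears in [13]. Ratio conditions similar to (iii), for vanishing resolvent parameters, appear in [16]. Step 3 is a familiar level-crossing argument; compare [2, Lemma 3.1]. The simplification offered here is the inequality (3.4), in which $E_n<0$ itself supplies the boundedness and the small residuals needed for the weak limit argument.
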